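\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{cs}{Case Study}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\mathfrak T}}

\begin{document}

\title{Optimal signal locations for a fleet of trains on level track: lockstep schedules and a cycloid law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of energy-optimal train separation takes the signals as given. We ask where they should be. A fleet of $m$ trains runs without intermediate stops on a level line of length $X$ with $n$ sections, and there must always be one clear section between successive trains. We first fix the line-occupancy timespan and use constant-speed strategies. A lockstep schedule is one in which every separation constraint is active. We show that lockstep is optimal for all fleets if and only if the ratios $\ell_{j+2}/\ell_j$ of the section lengths are non-increasing. For identical trains with Davis resistance and even $n$ we find a globally optimal signal layout and prove that it passes this test. We then let $m/n \to 0$, with a fixed mean speed and finitely many train types. The optimal signal locations converge to the cycloid law $x_j/X = j/n - \sin(2\pi j/n)/(2\pi)$, which does not depend on the fleet. The relative cost of separation has order $m^2/n^2$, whereas for equal spacing it has order at least $m/n$. We find the exact constant and extend the law to regular timetables. The asymptotic results also hold for realistic strategies if the trains can sustain the mean speed and $Xm^2/n^2 \to \infty$.
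\end{abstract}

\section{Introduction}
\label{s:int}

Under three-aspect signalling a train sees only green lights if there is a clear section between it and the train ahead. Howlett, Pudney and Albrecht \cite{hpa} studied the least energy that a fleet needs to obey this rule. To avoid a search for the active constraints they proposed a schedule in which all of them are active. Each train then passes a signal at the instant when its predecessor passes the next signal but one. We call this a {\em lockstep} schedule.

Lockstep ties the speeds of the trains to the lengths of the sections, so its merit depends on where the signals stand. For which layouts does it lose nothing? If the signals could be moved, where should they go, and would the fleet then run in lockstep? It is tempting to space the signals equally, because the longest sections limit the headway of a steady stream of trains. We will see that for a small fleet on a line with many signals there is a much better choice.

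Sections~\ref{s:ppf} and \ref{s:em} define the constraints and the cost. Section~\ref{s:slp} states the problems, Section~\ref{s:mtr} summarizes the answers and Section~\ref{s:term} fixes some terms.

\subsection{A preliminary problem formulation}
\label{s:ppf}

A {\em layout} is a set of signal locations $0 = x_0 < x_1 < \cdots < x_n = X$ on level track, where $n \geq 2$. Section $j$ has length $\ell_j = x_j - x_{j-1}$. Trains $\T_1,\ldots,\T_m$, where $m \geq 2$, travel from $0$ to $X$ in that order with no intermediate stops. Train $\T_i$ passes $x$ with speed $v_i(x)$ at time $t_i(x) = t_i(0) + \int_0^x dy/v_i(y)$. A schedule is {\em feasible} if it satisfies the separation constraints
\begin{equation}
\label{sep}
t_i(x_{j+1}) \leq t_{i+1}(x_{j-1}) \qquad (1 \leq i < m,\ 1 \leq j < n)
\end{equation}
and the timetable constraints
\begin{equation}
\label{win}
t_i(0) \geq (i-1)\Delta, \qquad t_i(X) \leq T + (i-1)\Delta \qquad (1 \leq i \leq m).
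\end{equation}
The main case is $\Delta = 0$. It says that the whole fleet must use the line within a timespan $T$. The case $\Delta > 0$ is a regular timetable with headway $\Delta$ and allowed journey time $T$.

\subsection{The equations of motion and the cost}
\label{s:em}

Each train has a resistance $r(v) \geq 0$ per unit mass which is continuous on $[0,\infty)$ and tends to infinity with $v$. As in \cite{hpa} we write $\varphi(v) = vr(v)$ and $\psi(v) = v^2r'(v) = v\varphi'(v) - \varphi(v)$. We assume that $\varphi''$ is continuous and positive on $(0,\infty)$. Then $r$ is strictly increasing, $\varphi'$ increases from $r(0)$ to $\infty$ and $\psi$ increases from $\psi(0) = 0$ to $\infty$. The graph of $\varphi$ lies above its tangent at any $W > 0$, and so
\begin{equation}
\label{tan}
r(v) \geq \varphi'(W) - \psi(W)/v
\end{equation}
with equality only at $v = W$. A subscript $i$ refers to $\T_i$. When adding costs we take the masses to be equal.

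We use both models from \cite{hpa}. In a {\em constant-speed strategy} $v_i$ is constant on each section, and the cost of the fleet is
$$
L = \sum_{i=1}^m \int_0^X r_i(v_i)\,dx.
$$
A {\em realistic strategy} satisfies
\begin{equation}
\label{mot}
v_iv_i' = u_i - r_i(v_i), \qquad -K_i(v_i) \leq u_i \leq H_i(v_i), \qquad v_i(0) = v_i(X) = 0,
\end{equation}
where the bounds $H_i$ and $K_i$ are positive, continuous and non-increasing on $[0,\infty)$. The cost is then $J = \sum_i \int_0^X \max\{u_i,0\}\,dx$. Integration of (\ref{mot}) shows that $J \geq L$.

\subsection{The signal location problem}
\label{s:slp}

\begin{problem}
\label{p1}
Let $\Delta = 0$. Find all layouts on which the optimal constant-speed schedule is a lockstep schedule for every fleet.
\end{problem}

\begin{problem}
\label{p2}
Given the fleet and $n$, $X$, $T$ and $\Delta$, choose the layout and a feasible schedule together so that the cost is least.
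\end{problem}

\subsection{The main theoretical results}
\label{s:mtr}

Theorem~\ref{t1} solves Problem~\ref{p1}. The required layouts are those with
\begin{equation}
\label{C}
\ell_{j+1}\ell_{j+2} \geq \ell_j\ell_{j+3} \qquad (1 \leq j \leq n-3).
\end{equation}

Theorem~\ref{t2} solves Problem~\ref{p2} with constant-speed strategies when $\Delta = 0$, $n$ is even and the trains are identical, for a class of resistances that contains the Davis formula. There is an optimal layout whose section lengths are symmetric and log-concave. It satisfies (\ref{C}), so on this layout the fleet does run in lockstep.

Theorem~\ref{t3} solves Problem~\ref{p2} in closed form as $m/n \to 0$, for a fixed mean speed $V = X/T$ and finitely many train types. It covers constant-speed strategies, and realistic strategies on sufficiently long lines when $V$ can be sustained. For $\Delta = 0$ it gives
\begin{equation}
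\label{cyc}
\frac{x_j}{X} = \frac{j}{n} - \frac{1}{2\pi}\sin\frac{2\pi j}{n} + o(1).
\end{equation}
If the trains are also identical the least cost is
\begin{equation}
\label{cost}
mXr(V) + \left[\frac{2\pi^2}{3} + o(1)\right] m(m^2-1)\,V\varphi''(V)\,\frac{X}{n^2}.
\end{equation}
For equally spaced signals the second term is larger by a factor of order at least $n/m$.

The explanation is as follows. Short sections at the ends let the trains depart and arrive close together, so each can use nearly the whole timespan. In between, small differences in speed spread the fleet out cheaply, and fewer signals are needed. In the limit the graph of section length against position is, up to scaling of the axes, one arch of a cycloid.

\subsection{Terminology}
\label{s:term}

\begin{itemize}
\item A non-negative sequence $\{b_j\}$ is {\em log-concave} if $\log b_j \in [-\infty,\infty)$ is concave in $j$. Its positive terms are then consecutive. Limits of log-concave sequences are log-concave.
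\item A speed $W$ is {\em sustainable} if $H(W) > r(W)$. In that case there are $V_1 > W$ and $a > 0$ such that every motion with $v \leq V_1$ and $|dv/dt| \leq a$ obeys the control bounds in (\ref{mot}). We call $t_a = V_1/a$ a {\em ramp time}.
\item $H^1$ is the space of absolutely continuous functions on $[0,1]$ with square-integrable derivative, and $H^1_0$ is the subspace that vanishes at both ends.
\end{itemize}

\section{Structure of the paper}

Sections~\ref{s:pw} and \ref{s:con} relate the results to earlier work. Section~\ref{s:lock} constructs a lockstep schedule and its Lagrange multipliers. Section~\ref{s:given} treats given signals, Section~\ref{s:free} treats free signals and Section~\ref{s:many} proves the cycloid law. Section~\ref{s:cs} contains two case studies. Two supporting lemmas are proved in the Appendix.

\section{Previous work}
\label{s:pw}

The closest work is \cite{hpa}, which supplies the models, the lockstep constraints and the formula for the cost gradient in terms of $\psi$. That paper optimizes over lockstep schedules with a common journey time on a given layout. Here lockstep is not imposed, and when $\Delta = 0$ we fix the timespan and leave the individual journey times free. The two-train problem with given signals is studied in \cite{ahpvz, ahp}. It is known from that work that the leader slows down and the follower speeds up, and this observation gives the converse in Theorem~\ref{t1}. A more recent paper \cite{hkp} couples the trains through limits on energy consumption and does not involve signals.

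Signal layout has its own engineering literature, which designs particular lines by computation. See \cite{gill, vig} for design methods and \cite{ke} for a heuristic search that includes energy. We do not know of an earlier structure theorem or limit law for the layout that is optimal for a finite fleet.

With given signals the constant-speed problem is a case of speed scaling with precedence constraints. Equation (\ref{bal}) below corresponds to the constant-power property of Pruhs, van Stee and Uthaisombut \cite{psu}. Aupy {\em et al.} \cite{aupy} give exact solutions for some special precedence graphs and a numerical formulation in general. In those papers the workloads, which correspond to our section lengths, are data.

Three classical ideas appear in the proofs. The passage from log-concavity to non-negative multipliers in Lemma~\ref{l1} is akin to the monotonicity theorem of Efron \cite{efr}. Lemma~\ref{l3}(i) is a discrete relative of the Borell--Brascamp--Lieb inequality \cite{bl}, and we prove it directly. After a change of variable, the case $\rho = 0$ of Lemma~\ref{l4} is the known fact that a squared cosine minimizes Fisher information on an interval; see \cite{bic}.

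\section{Contribution}
\label{s:con}

We make the signal locations variables of the separation problem. The new results are the test (\ref{C}) for arbitrary mixed fleets, the proof that an optimal layout passes it under the hypotheses of Theorem~\ref{t2}, and the cycloid law with its sharp constant. The lower bounds are global. They make no assumption about which constraints are active or which sequence of controls a driver uses.

\section{The time constraints for a lockstep schedule}
\label{s:lock}

In this section and the next two $\Delta = 0$. All constraints (\ref{sep}) are active precisely when there are times $h_0 < \cdots < h_{n+2m-2}$ with $t_i(x_j) = h_{j+2i-2}$. We call $(h_{k-1},h_k)$ {\em stage} $k$ and write $\tau_k$ for its duration. In this stage $\T_i$ is on section $k-2i+2$, if that section exists. Put $\ell_j = 0$ for $j < 1$ and $j > n$ and define
$$
\mu_i(k) = \psi_i(\ell_{k-2i+2}/\tau_k).
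$$
At least one train is on the line in every stage. Hence for each $\lambda > 0$ the equations
\begin{equation}
\label{bal}
\sum_{i=1}^m \mu_i(k) = \lambda \qquad (1 \leq k \leq n+2m-2)
\end{equation}
determine the $\tau_k$, which decrease continuously from $\infty$ to $0$ as $\lambda$ increases. Exactly one $\lambda$ gives $\sum_k \tau_k = T$. With $h_0 = 0$ this defines the {\em balanced lockstep schedule}. Its speeds are $W_{i,j} = \ell_j/\tau_{j+2i-2}$. For $1 \leq i < m$ and $1 \leq j < n$ define
$$
\nu_{i,j} = \sum_{p=1}^i [\mu_p(k) - \mu_p(k+1)] \quad \mbox{where} \quad k = j+2i-1.
$$
We count entering or leaving the line as a change of speed from or to zero.

\begin{lemma}
\label{l1}
For all real numbers $t_{i,j}$,
\begin{equation}
\label{parts}
\sum_{i=1}^m\sum_{j=1}^n \psi_i(W_{i,j})(t_{i,j} - t_{i,j-1}) = \lambda(t_{m,n} - t_{1,0}) - \sum_{i=1}^{m-1}\sum_{j=1}^{n-1} \nu_{i,j}(t_{i+1,j-1} - t_{i,j+1}).
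\end{equation}
If {\rm (\ref{C})} holds then $\nu_{i,j} \geq 0$, and $\nu_{i,j} > 0$ whenever some train changes speed at time $h_{j+2i-1}$.
\end{lemma}

\begin{proof}
On the left of (\ref{parts}) the coefficients of $t_{1,0}$ and $t_{m,n}$ are $-\lambda$ and $\lambda$. Fix $k$ with $0 < k < n+2m-2$ and put $\delta_i = \mu_i(k) - \mu_i(k+1)$. The trains at a signal at time $h_k$ are those with $0 \leq k-2i+2 \leq n$. They are consecutive, and for each of them the coefficient of $t_{i,k-2i+2}$ is $\delta_i$. For the other trains $\delta_i = 0$. By (\ref{bal}) the $\delta_i$ sum to zero. Summation by parts in $i$, for each $k$, gives (\ref{parts}).

For the train at $x_j$, where $j = k-2i+2$, the sign of $\delta_i$ is the sign of $\tau_{k+1}/\tau_k - \ell_{j+1}/\ell_j$. Here $\ell_1/\ell_0 = \infty$. Condition (\ref{C}) says that $\ell_{j+1}/\ell_j$ does not decrease when $j$ is replaced by $j-2$. So as $i$ runs through these trains the positive $\delta_i$ come first, then the zero ones and then the negative ones. Their total is zero. Either they all vanish or every proper partial sum is positive.
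\end{proof}

Now take any layout $\{\tilde x_j\}$ with $n$ sections of lengths $\tilde\ell_j$, and any schedule on it. Integrate (\ref{tan}) with $W = W_{i,j}$ over section $j$ and apply (\ref{parts}). This gives
\begin{equation}
\label{dual}
L \geq \sum_{i,j}\varphi_i'(W_{i,j})\,\tilde\ell_j - \lambda[t_m(X) - t_1(0)] + \sum_{i,j}\nu_{i,j}[t_{i+1}(\tilde x_{j-1}) - t_i(\tilde x_{j+1})].
\end{equation}
Equality holds if and only if each $\T_i$ has speed $W_{i,j}$ almost everywhere on each section $j$.

\section{The optimization problem with given signal locations}
\label{s:given}

\begin{theorem}
\label{t1}
Let $\Delta = 0$ and use constant-speed strategies. If the layout satisfies {\rm (\ref{C})} then, for every $m$ and all resistances $r_1,\ldots,r_m$, the balanced lockstep schedule is the unique optimal schedule. If {\rm (\ref{C})} fails then no lockstep schedule is optimal for any fleet of two trains.
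\end{theorem}

\begin{proof}
Assume (\ref{C}). By (\ref{dual}) and Lemma~\ref{l1} every feasible schedule costs at least $\sum_{i,j}\varphi_i'(W_{i,j})\ell_j - \lambda T$. The balanced lockstep schedule attains this value. Any schedule that attains it has the same speeds and has $t_1(0) = 0$. Train $\T_{i+1}$ enters the line at $h_{2i}$, so $\nu_{i,1} > 0$ and $t_{i+1}(0) = t_i(x_2)$. These facts determine the schedule.

Conversely let $m = 2$ and suppose that a lockstep schedule is optimal. The derivative of $L$ with respect to an intermediate time $t_i(x_j)$ is $\psi_i(W_{i,j+1}) - \psi_i(W_{i,j})$. A small decrease in $t_1(x_j)$ preserves feasibility, and so does a small increase in $t_2(x_j)$. Hence $W_{1,j} = \ell_j/\tau_j$ is non-increasing and $W_{2,j} = \ell_j/\tau_{j+2}$ is non-decreasing. For $1 \leq j \leq n-3$ we obtain $\ell_{j+3}/\ell_{j+2} \leq \tau_{j+3}/\tau_{j+2} \leq \ell_{j+1}/\ell_j$, which is (\ref{C}).
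\end{proof}

\section{The optimization problem with free signal locations}
\label{s:free}

Let the trains be identical. We assume that for some $\alpha \geq 1$
\begin{equation}
\label{D}
v^{2-\alpha}\varphi''(v) \ \mbox{is non-decreasing} \quad \mbox{and} \quad v^{2-3\alpha/2}\varphi''(v) \ \mbox{is non-increasing.}
\end{equation}
The Davis formula $r = r_0 + r_1v + r_2v^2$, with non-negative coefficients and $r_1 + r_2 > 0$, has $\varphi'' = 2r_1 + 6r_2v$ and satisfies (\ref{D}) with $\alpha = 2$. The power law $r = r_0 + cv^p$ with $c,p > 0$ satisfies it with $\alpha = p+1$.

Let $n = 2N$ and call $[x_{2j-2},x_{2j}]$ {\em block} $j$. We seek block lengths $b_1,\ldots,b_N$ with sum $X$ and durations $s_1,\ldots,s_{N+m-1}$ with sum $T$ such that
\begin{align}
\sum_{j=k-m+1}^{k}\psi(b_j/s_k) &= \lambda \qquad (1 \leq k \leq N+m-1), \label{row}\\
\sum_{k=j}^{j+m-1}\varphi'(b_j/s_k) &= \kappa \qquad (1 \leq j \leq N) \label{col}
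\end{align}
for some constants $\lambda$ and $\kappa$. We put $b_j = 0$ for all other $j$. The first equation gives time the same marginal value in every stage. The second gives distance the same marginal cost in every block.

\begin{theorem}
\label{t2}
Let $\Delta = 0$ and $n = 2N$, let the trains be identical with a resistance that satisfies {\rm (\ref{D})}, and use constant-speed strategies.
\begin{enumerate}
\item[\rm (a)] Equations {\rm (\ref{row})} and {\rm (\ref{col})} have a positive solution with $\sum b_j = X$ and $\sum s_k = T$ in which $\{b_j\}$ and $\{s_k\}$ are log-concave.
\item[\rm (b)] The least cost in Problem~\ref{p2} is $\kappa X - \lambda T$. It is attained by the layout $\ell_{2j-1} = \ell_{2j} = b_j/2$ with its balanced lockstep schedule.
\item[\rm (c)] Every optimal layout has block lengths $b_1,\ldots,b_N$, and $b_j = b_{N+1-j}$.
\end{enumerate}
\end{theorem}

The proof uses Lemma~\ref{l3} in the Appendix. That lemma says that (\ref{row}) carries log-concavity from $b$ to $s$ and that (\ref{col}) carries it from $s$ to $b$.

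\begin{proof}
(a) Minimize
$$
F(b,s) = \sum_{j=1}^N\sum_{k=j}^{j+m-1} b_j\,r(b_j/s_k)
$$
over non-negative $b$ and $s$ with the prescribed sums and with $b$ log-concave. A term is defined to be $0$ if $b_j = 0$ and $\infty$ if $s_k = 0 < b_j$. The function is lower semicontinuous on a compact set and is not always infinite, so there is a minimizer with finite value.

Suppose its positive $b_j$ are those with $p \leq j \leq q$. Then $s_k > 0$ for $p \leq k \leq q+m-1$. The other $s_k$ vanish, since moving time from them to one of these entries would reduce $F$. By shifting the indices we may take $p = 1$. Stationarity in $s$ gives (\ref{row}) with $q$ in place of $N$. By Lemma~\ref{l3}(i) the sequence $s$ is log-concave.

Hold this $s$ fixed. For each $\kappa > mr(0)$ the first $q$ equations (\ref{col}) have a unique positive solution, whose components increase continuously from $0$ to $\infty$ with $\kappa$. Choose $\kappa$ so that their sum is $X$. Since $F$ is strictly convex in $(b_1,\ldots,b_q)$, this solution is its unique minimizer with sum $X$. By Lemma~\ref{l3}(ii) the solution is log-concave, so it must be $b$.

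It remains to show that $q = N$. Suppose $q < N$ and let $W = b_q/s_{q+m-1}$. The last equation (\ref{row}) gives $\psi(W) = \lambda$. Set $b_{q+1} = \delta$ and $s_{q+m} = \delta/W$, and scale the old entries to restore the two sums. The new $b$ is log-concave for small $\delta > 0$. The change in $F$ is
$$
\delta\,[(m-1)r(0) + r(W) - \kappa + \lambda/W] + o(\delta) = \delta\,[(m-1)r(0) + \varphi'(W) - \kappa] + o(\delta).
$$
The last bracket is negative by (\ref{col}) with $j = q$, because $\varphi' > r(0)$. This contradicts minimality.

(b) The stated layout satisfies (\ref{C}), since its ratios $\ell_{j+2}/\ell_j$ are the ratios $b_{j+1}/b_j$, each taken twice. By (\ref{row}) its balanced lockstep schedule has $\tau_{2k-1} = \tau_{2k} = s_k/2$. Thus $\T_i$ has speed $b_j/s_{i+j-1}$ on block $j$, and (\ref{col}) gives $\sum_i\varphi'(W_{i,j}) = \kappa$ on every section. The first sum in (\ref{dual}) is therefore $\kappa X$ for {\em every} competing layout. Since $\nu_{i,j} \geq 0$, every feasible schedule on every layout has $L \geq \kappa X - \lambda T$. The stated schedule gives equality.

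(c) We claim that in this schedule some train changes speed at each time $h_{2k}$ with $1 \leq k \leq N+m-2$. A train enters if $k < m$ and a train leaves if $k \geq N$. So the least exception would have $m \leq k < N$. The ratios $\beta_j = b_{j+1}/b_j$ and $\gamma_k = s_{k+1}/s_k$ are non-increasing, and at an exception $\beta_{k-m+1} = \cdots = \beta_k = \gamma_k$.

Let $j = k-m+1$. As the trains pass $x_{2j}$ their speeds are multiplied by $\beta_j/\gamma_j,\ldots,\beta_j/\gamma_k$. These factors are at most $1$, so by (\ref{col}) they all equal $1$. In particular $\gamma_{k-1} = \gamma_k = \beta_{k-1}$. It follows that no train slows down at $h_{2k-2}$. By (\ref{row}) no train changes speed then, contrary to the choice of $k$. This proves the claim, and Lemma~\ref{l1} gives $\nu_{i,2j-1} > 0$ for all $i$ and $j$.

Consider any optimal layout, with block lengths $\tilde b_j$. Equality in (\ref{dual}) shows that its optimal schedule has the same speeds and that $t_1(\tilde x_{2j}) = t_2(\tilde x_{2j-2})$ for all $j$. So $\T_1$ spends as long on block $j+1$ as $\T_2$ spends on block $j$. That is, $\tilde b_{j+1}s_{j+1}/b_{j+1} = \tilde b_js_{j+1}/b_j$, and hence $\tilde b = b$. Reversing position, time and the order of the trains preserves feasibility and cost. Therefore $b$ is symmetric.
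\end{proof}

\begin{remark}
The proof suggests a calculation. Start with equal blocks and solve (\ref{row}) for $s$ and (\ref{col}) for $b$ in turn. By Lemma~\ref{l3} every iterate is log-concave. After solving (\ref{row}) let $\kappa_j$ be the left side of (\ref{col}). By (\ref{dual}) the current cost exceeds the global minimum by at most $\sum_j\kappa_jb_j - X\min_j\kappa_j$.
\end{remark}

On a long line the same signal times serve for realistic strategies.

\begin{corollary}
Take the balanced lockstep schedule of Theorem~\ref{t1} on a layout satisfying {\rm (\ref{C})}, or that of Theorem~\ref{t2}. Let its cost be $L^*$ and suppose that each of its speeds is sustainable for the train concerned. Multiply all distances and times by $\Lambda$. As $\Lambda \to \infty$ there are realistic strategies that keep the scaled signal times and cost $\Lambda L^* + O(1)$. Every feasible realistic schedule on the scaled layout costs at least $\Lambda L^*$. In the case of Theorem~\ref{t2} this lower bound holds on every layout with $n$ sections.
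\end{corollary}

\begin{proof}
The lower bound follows from $J \geq L$ and (\ref{dual}), which holds for all speed profiles. For the upper bound prescribe speed zero at the terminals and speed $W_{i,j}$ at each intermediate signal $x_j$. On section $j$ change speed uniformly for one ramp time, hold a speed $W'$, and change speed uniformly for one more ramp time. The distance and time for the section determine $W' = W_{i,j} + O(1/\Lambda)$. The motion is admissible for large $\Lambda$ and costs $\Lambda\ell_jr_i(W_{i,j}) + O(1)$.
\end{proof}

\section{The optimization problem with many signals}
\label{s:many}

We now allow mixed fleets, odd $n$ and $\Delta \geq 0$, and we drop (\ref{D}). The relevant parameter is $n\Delta/(2T)$. If it is at least $1$ then equally spaced signals let every train keep the constant speed $X/T$, and in the constant-speed model separation costs nothing. We therefore consider values $\rho \in [0,1)$.

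Define $\omega \in (0,\pi]$ and $I(\rho) > 0$ by
\begin{equation}
\label{om}
\rho = \frac{\omega(1+\cos\omega)}{\omega+\sin\omega}, \qquad I(\rho) = 4\omega^2\,\frac{\omega-\sin\omega}{\omega+\sin\omega}.
\end{equation}
There is exactly one such $\omega$, because $1/\rho = 1/(1+\cos\omega) + \tan(\omega/2)/\omega$ increases from $1$ to $\infty$. For $\sigma \in [0,1]$ put
\begin{equation}
\label{Y}
Y_\rho(\sigma) = \frac12 + \frac{\theta+\sin\theta}{2(\omega+\sin\omega)} \quad \mbox{where} \quad \theta = \omega(2\sigma-1).
\end{equation}
In particular $I(0) = 4\pi^2$ and $Y_0(\sigma) = \sigma - \sin(2\pi\sigma)/(2\pi)$. With $V = X/T$ define
$$
c_i = V\varphi_i''(V), \qquad \bar\imath = \frac{\sum_i i\,c_i}{\sum_i c_i}, \qquad \Theta = \sum_{i=1}^m c_i(i-\bar\imath)^2.
$$
The {\em excess} $E$ of a schedule is its cost, $L$ or $J$ according to the model, less $X\sum_ir_i(V)$.

\begin{theorem}
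\label{t3}
Consider a sequence of instances of Problem~\ref{p2} in which $V$ is fixed, the trains come from a fixed finite list of types, $m/n \to 0$ and $n\Delta/(2T) \to \rho \in [0,1)$. Use either model. For realistic strategies assume also that $V$ is sustainable for each type and that $Xm^2/n^2 \to \infty$.
\begin{enumerate}
\item[\rm (a)] The infimum of the excess over all layouts and feasible schedules is
$$
E^* = [2I(\rho) + o(1)]\,\Theta X/n^2.
$$
\item[\rm (b)] If a sequence of layouts has feasible schedules with $E/E^* \to 1$ then
$$
\max_j |x_j/X - Y_\rho(j/n)| \to 0.
$$
\item[\rm (c)] If $\Delta = 0$ and the signals are equally spaced then eventually every feasible schedule has $E \geq c\,(n/m)E^*$, where $c > 0$ depends only on $V$ and the list of types.
\end{enumerate}
\end{theorem}

Note that $\Theta/m^3$ lies between two positive constants. For identical trains $\Theta = c_1m(m^2-1)/12$, which gives (\ref{cost}).

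\subsection{The lower bound}

Take any sequence of layouts and feasible schedules. For $\xi \in [0,1]$ and $y > -1$ define
$$
\eta_i(\xi) = \frac{t_i(X\xi) - (i-1)\Delta}{T} - \xi, \qquad D_i(y) = r_i\Big(\frac{V}{1+y}\Big) - r_i(V) + \frac{\psi_i(V)}{V}\,y.
$$
The function $D_i$ is strictly convex with $D_i(0) = D_i'(0) = 0$ and $D_i''(0) = c_i$. By (\ref{win}) we have $\eta_i(0) \geq 0 \geq \eta_i(1)$. Let $E_i = \int_0^Xr_i(v_i)\,dx - Xr_i(V)$. Since $v_i = V/(1+\eta_i')$,
\begin{equation}
\label{Ei}
\frac{E_i}{X} = \int_0^1D_i(\eta_i')\,d\xi + \frac{\psi_i(V)}{V}\,[\eta_i(0) - \eta_i(1)] \geq 0.
\end{equation}
In both models $E \geq \sum_iE_i$. Put $R_i = [2E_i/(c_iX)]^{1/2}$. We first study two trains of the fleet.

\begin{lemma}
\label{l2}
In each instance choose any $i < k$, and let $d = k-i$ and $M = \lceil n/(2d)\rceil$. Then $\liminf M(R_i+R_k) \geq I(\rho)^{1/2}$. If $M(R_i+R_k) \to I(\rho)^{1/2}$ then $\max_j|x_j/X - Y_\rho(j/n)| \to 0$.
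\end{lemma}

\begin{proof}
We have $M \to \infty$ and $Md\Delta/T \to \rho$. Take any subsequence on which $M(R_i+R_k)$ has a finite limit $R$. We pass to further subsequences when necessary.

By (\ref{Ei}) both $\eta_i(0)$ and $\eta_i(1)$ are $O(M^{-2})$. Let $\Omega$ be the set where $|\eta_i'| \leq M^{-1/2}$. Outside $\Omega$ convexity gives $D_i(\eta_i') \geq c_0M^{-1/2}|\eta_i'|$ for some $c_0 > 0$. So the integral of $|\eta_i'|$ over the complement of $\Omega$ is $O(M^{-3/2})$. On $\Omega$ we have $D_i(\eta_i') = [c_i/2+o(1)](\eta_i')^2$, and so
$$
\|M\eta_i'\,\mathbf{1}_\Omega\|_2 \leq [1+o(1)]MR_i.
$$
Take a weak limit in $L^2$. Then $M\eta_i$ converges uniformly to some $\zeta \in H^1_0$ with $\|\zeta'\|_2 \leq \liminf MR_i$. The same argument applies to $\T_k$. Hence the scaled headway
$$
g_M(\xi) = M[t_k(X\xi) - t_i(X\xi)]/T = Md\Delta/T + M\eta_k(\xi) - M\eta_i(\xi)
$$
converges uniformly to some $g \in H^1$ with $g(0) = g(1) = \rho$ and $\|g'\|_2 \leq R$. By (\ref{sep}) we also have $g \geq 0$.

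Put $\xi_p = x_{\min\{2dp,\,n\}}/X$ for $0 \leq p \leq M$. Applying (\ref{sep}) $d$ times gives $t_i(X\xi_p) \leq t_k(X\xi_{p-1})$. Equivalently,
$$
M(\xi_p - \xi_{p-1}) \leq g_M(\xi_{p-1}) - [M\eta_i(\xi_p) - M\eta_i(\xi_{p-1})].
$$
The right side is bounded, so $\xi_p - \xi_{p-1} = O(1/M)$. By uniform convergence the right side is therefore $g(\xi_{p-1}) + o(1)$, uniformly in $p$. Let $Y_M$ be the piecewise linear function with $Y_M(p/M) = \xi_p$. These functions have a common Lipschitz constant. A subsequence converges uniformly to a function $Y$ with $Y(0) = 0$, $Y(1) = 1$ and $0 \leq Y' \leq g(Y)$ almost everywhere.

Lemma~\ref{l4} in the Appendix gives $R^2 \geq I(\rho)$, and $Y = Y_\rho$ if equality holds. Finally, if $2d(p-1) \leq j \leq \min\{2dp,n\}$ then $\xi_{p-1} \leq x_j/X \leq \xi_p$ and $j/n = p/M + O(1/M)$. Since the original subsequence was arbitrary, both assertions follow.
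\end{proof}

Let $q = \min_{i<k}(R_i+R_k)/(k-i)$. Lemma~\ref{l2}, applied to a minimizing pair, gives $\liminf nq/2 \geq I(\rho)^{1/2}$. Any two of the intervals $[i-R_i/q,\,i+R_i/q]$ meet, so all of them contain a common point $\iota$. Thus $R_i \geq q|i-\iota|$ for every $i$, and
\begin{equation}
\label{low}
E \geq \frac X2\sum_ic_iR_i^2 \geq \frac{Xq^2}{2}\sum_ic_i(i-\iota)^2 \geq \frac{Xq^2\Theta}{2} \geq [2I(\rho) - o(1)]\frac{\Theta X}{n^2}.
\end{equation}
This is the lower bound in (a). Once (a) is known, $E/E^* \to 1$ forces $nq/2 \to I(\rho)^{1/2}$ in (\ref{low}). Then (b) follows from Lemma~\ref{l2}.

\subsection{The upper bound with constant-speed strategies}

The function $w_\rho = (Y_\rho')^{1/2}$ is a multiple of $\cos(\theta/2)$. It takes its least value $\rho^{1/2}$ at the two endpoints, and direct integration gives $\int_0^1w_\rho^2 = 1$ and $4\int_0^1(w_\rho')^2 = I(\rho)$. Fix a smooth function $z \geq 0$ with compact support in $(0,1)$ that is close to $w_\rho - \rho^{1/2}$ in $H^1$, and extend it by zero. Put
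$$
\epsilon = 2m/n, \qquad \rho' = n\Delta/(2T) + \epsilon^{3/2}, \qquad w = \sqrt{\rho'} + \beta z, \qquad Y(\sigma) = \int_0^\sigma w^2,
$$
where $\beta > 0$ is chosen to make $Y(1) = 1$. Along the sequence $\beta$ converges, and its limit tends to $1$ as $z$ approaches $w_\rho - \rho^{1/2}$. So by the choice of $z$ we can make the limit of $4\int_0^1(w')^2$ as close to $I(\rho)$ as we wish.

Let $T' = (1-2\epsilon^{5/2})T$ and $e_i = 2(i-\bar\imath)/n$, so that $|e_i| \leq \epsilon$. Define the layout and schedule by
\begin{equation}
\label{con}
x_j = XY(j/n), \qquad t_i(XY(\sigma)) = t_0 + T'\,Y(\sigma+e_i).
\end{equation}
Since $e_{i+1} - e_i = 2/n$, this is a lockstep schedule. We have $w^2 = \rho'$ near $0$ and $1$. So for small $\epsilon$ each journey takes time $T'$ and the departures have headway $\Delta' = 2T'\rho'/n$. Moreover
$$
(m-1)|\Delta'-\Delta| \leq T\epsilon\,(\epsilon^{3/2} + 2\epsilon^{5/2}) \leq T - T'.
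$$
Hence the constant $t_0$ can be chosen to satisfy (\ref{win}).

The speed of $\T_i$ is $V'/(1+y_i)$, where $V' = X/T' = V + o(\epsilon^2)$ and $1+y_i = w(\sigma+e_i)^2/w(\sigma)^2$. Now $w \geq \epsilon^{3/4}$, while $w'$ and $w''$ are bounded. Therefore, uniformly in $i$ and $\sigma$,
$$
y_i = O(\epsilon^{1/4}), \qquad y_iw = e_i[2w' + o(1)], \qquad \int_0^1y_iw^2\,d\sigma = 0.
$$
Expand $r_i(V'/(1+y_i))$ to second order in $y_i$ and use $dx = Xw^2d\sigma$. The linear term integrates to zero, which leaves
\begin{equation}
\label{up}
\int_0^Xr_i(v_i)\,dx = X\Big[r_i(V) + 2c_ie_i^2\int_0^1(w')^2 + o(\epsilon^2)\Big].
\end{equation}
Driving at constant speed between the same signal times does not increase this cost, by (\ref{tan}). Since $\sum_ic_ie_i^2 = 4\Theta/n^2$ and $m\epsilon^2 = O(\Theta/n^2)$, the excess is at most $[8\int_0^1(w')^2 + o(1)]\,\Theta X/n^2$. This completes (a) for constant-speed strategies.

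\subsection{The upper bound with realistic strategies}

Choose $V_1$, $a$ and a ramp time $t_a$ that serve for all the types. Apply the smooth construction (\ref{con}) to a slightly longer line of length $X^* = XT'/(T'-t_a)$. Now $V' = X^*/T'$ and $X^* = X + V't_a$. Because $X\epsilon^2 \to \infty$ we still have $V' = V + o(\epsilon^2)$, and the work against resistance is still given by the right side of (\ref{up}).

We have $|d\log v_i/d\sigma| \leq 2\epsilon\sup|(\log w)''| = O(\epsilon^{-1/2})$ and $dx/d\sigma \geq X\epsilon^{3/2}$. So the accelerations are $O(1/(X\epsilon^2)) = o(1)$, and the speeds tend uniformly to $V$. The required control is $r_i(V) + o(1)$, which is admissible and positive.

It remains to start and stop the trains. There is a zone at each end in which every train has speed exactly $V'$. Its length is at least a constant times $X\epsilon^{3/2}$, which tends to infinity. Define an increasing map $\Gamma$ of $[0,X^*]$ onto $[0,X]$ by
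$$
\Gamma(x) = \frac{x^2}{2V't_a} \quad \mbox{and} \quad \Gamma(X^*-x) = X - \Gamma(x) \qquad (0 \leq x \leq V't_a),
$$
with $\Gamma' = 1$ in between. Apply $\Gamma$ to the positions of all trains and all signals. The signal times do not change, so (\ref{sep}) and (\ref{win}) still hold. Each train now accelerates uniformly from rest to $V'$ in time $t_a$ and stops in the same way.

Between the two ramps the control is positive and the initial and final speeds agree, so the tractive energy there equals the work against resistance. The ramps change the cost by $O(1) = o(X\epsilon^2)$ for each train. Thus the bound on the excess is unchanged, and (a) and (b) are proved.

\subsection{Equally spaced signals}

Let $\Delta = 0$ and $x_j = jX/n$. For each $i \leq m/2$ put $k = m+1-i$ and $\xi = 2(k-i)/n$. By (\ref{sep}) we have $t_i(X\xi) \leq t_k(0)$, that is $\xi + \eta_i(\xi) \leq \eta_k(0)$. If $\eta_k(0) \geq \xi/2$ then (\ref{Ei}) gives $E_k \geq X\xi\,\psi_k(V)/(2V)$. Otherwise $\eta_i(\xi) - \eta_i(0) \leq -\xi/2$, and Jensen's inequality gives $E_i \geq X\xi\,D_i(-1/2)$. The pairs are disjoint and the numbers $k-i$ sum to $\lfloor m^2/4\rfloor$. So $E$ is at least a constant times $m^2X/n$. Comparison with (a) proves (c) and completes the proof of Theorem~\ref{t3}. \qed

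\begin{remark}
Real sections cannot be arbitrarily short. Those constructed above have length at least $X\epsilon^{3/2}/n - O(1)$. If $Xm^{3/2}/n^{5/2} \to \infty$ then Theorem~\ref{t3} remains true when any fixed minimum section length is imposed, such as a braking distance.
\end{remark}

\begin{remark}
The limit $Y_\rho$ does not depend on the number of trains, their order or their resistances. These affect the leading term of the excess only through the factor $\Theta$.
\end{remark}

\section{Case studies}
\label{s:cs}

Both studies use constant-speed strategies with $\Delta = 0$. The numbers are rounded and play no part in the proofs.

\begin{cs}
The nine nominal sections from Glasgow to Edinburgh in \cite{hpa} have lengths $5140$, $4840$, $8370$, $16470$, $5430$, $7340$, $8020$, $17400$ and $2690$~m. The ratios $\ell_{j+2}/\ell_j$ are $1.63$, $3.40$, $0.65$, $0.45$, $1.48$, $2.37$ and $0.34$. Condition (\ref{C}) fails. By Theorem~\ref{t1} the optimal schedule for two non-stop trains has an inactive constraint, whatever the resistances and the timespan. \hfill $\Box$
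\end{cs}

\begin{cs}
Take two trains with $r(v) = r_0 + r_2v^2$. Equation (\ref{row}) makes $s_k$ proportional to $(b_{k-1}^3 + b_k^3)^{1/3}$. The cost is
$$
2r_0X + \chi^3r_2V^2X \quad \mbox{where} \quad \chi = \frac1X\sum_{k=1}^{N+1}(b_{k-1}^3 + b_k^3)^{1/3}.
$$
Separation therefore raises the speed-dependent part of the cost by the fraction $\chi^3/2 - 1$. Equal spacing gives $\chi = [2 + 2^{1/3}(N-1)]/N$. For the optimal layout put $p_k = b_k^3/(b_{k-1}^3 + b_k^3)$. Then (\ref{col}) becomes
$$
p_j^{2/3} + (1-p_{j+1})^{2/3} = \chi, \qquad p_1 = 1, \qquad p_{N+1} = 0,
$$
which reduces to one equation for $\chi$. For $n = 20$ the first five blocks take $4.7$, $7.9$, $10.7$, $12.8$ and $14.0$ per cent of the line. Table~\ref{tab1} shows that $40$ optimally placed sections do about as well as $80$ equal ones. The limiting formula $12\pi^2/n^2$ for the increase gives $1.85\%$ at $n = 80$, so it is still an overestimate at these sizes. \hfill $\Box$
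\end{cs}

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|} \hline
$n$ & optimal $\chi$ & optimal layout & equal spacing \\ \hline
$20$ & $1.3125$ & $13.0\%$ & $18.7\%$ \\ \hline
$40$ & $1.2785$ & $4.5\%$ & $9.1\%$ \\ \hline
$80$ & $1.2657$ & $1.4\%$ & $4.5\%$ \\ \hline
\end{tabular}
\caption{Increase in the speed-dependent cost caused by the separation of two trains.}
\label{tab1}
\end{table}

\section{Conclusions}

For constant-speed strategies and a fixed timespan, the section lengths alone decide whether lockstep is optimal for all fleets. With identical Davis trains and an even number of sections there is an optimal layout on which it is. When the signals greatly outnumber the trains the best layout approaches a cycloid law, and the relative cost of separation falls from order at least $m/n$ to order $m^2/n^2$. The same law governs realistic strategies on long lines.

All the results concern level track with no intermediate stops and no speed limits. We have not determined the exact optimal layout at finite $n$ for a mixed fleet or for realistic strategies.

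\appendix

\section{Appendix: Mathematical background}

\subsection{Preservation of log-concavity}

\begin{lemma}
\label{l3}
Assume {\rm (\ref{D})}. Let $b_1,\ldots,b_N$ and $s_1,\ldots,s_{N+m-1}$ be positive.
\begin{enumerate}
\item[\rm (i)] If $b$ is log-concave and {\rm (\ref{row})} holds then $s$ is log-concave.
\item[\rm (ii)] If $s$ is log-concave and {\rm (\ref{col})} holds then $b$ is log-concave.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (ii). The function $\Phi(z) = \varphi'(e^z)$ has derivative $v\varphi''(v)$ at $v = e^z$, so it is increasing and convex by (\ref{D}). Let $1 < j < N$ and $\bar b = (b_{j-1}b_{j+1})^{1/2}$. For $j \leq k \leq j+m-1$ we have $s_k \geq (s_{k-1}s_{k+1})^{1/2}$, and hence
$$
\varphi'(\bar b/s_k) \leq \tfrac12\varphi'(b_{j-1}/s_{k-1}) + \tfrac12\varphi'(b_{j+1}/s_{k+1}).
$$
Summation gives $\sum_k\varphi'(\bar b/s_k) \leq \kappa$. Therefore $\bar b \leq b_j$.

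For (i) put $\Psi(z) = \psi(e^z)$. For a concave sequence $z_0,\ldots,z_{m+1}$ and a real number $\beta$ define
$$
P = \sum_{j=1}^m[\Psi(z_{j+1}-\beta) - \Psi(z_j)], \qquad Q = \sum_{j=1}^m[\Psi(z_{j-1}+\beta) - \Psi(z_j)].
$$
We will show that
\begin{equation}
\label{PQ}
\min\{P,Q\} \leq 0.
\end{equation}
This extends to sequences that begin or end with terms $-\infty$, by continuing the finite part linearly with ever steeper slopes. To deduce (i) take $1 < k < N+m-1$ and set
$$
\bar s = (s_{k-1}s_{k+1})^{1/2}, \qquad z_j = \log(b_{k-m+j}/\bar s), \qquad \beta = \tfrac12\log(s_{k+1}/s_{k-1}).
$$
By (\ref{row}) at $k-1$ and $k+1$ we have $P = Q = \lambda - \sum_{j=k-m+1}^k\psi(b_j/\bar s)$. Now (\ref{PQ}) and (\ref{row}) at $k$ give $\bar s \leq s_k$.

To prove (\ref{PQ}) we may assume $\beta \geq 0$, since reversing the sequence and the sign of $\beta$ exchanges $P$ and $Q$. The slopes $a_j = z_{j+1} - z_j$ are non-increasing. Suppose $P > 0$. Then $a_0 \geq a_1 > \beta$. If $a_m \geq \beta$ then every term of $Q$ is non-positive, so assume $a_m < \beta$.

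Since $\Psi'(z) = v^2\varphi''(v)$ at $v = e^z$, condition (\ref{D}) gives
\begin{equation}
\label{shift}
e^{\alpha y}\,\Psi'(z) \leq \Psi'(z+y) \leq e^{3\alpha y/2}\,\Psi'(z) \qquad (y \geq 0).
\end{equation}
Put $\gamma = e^{\alpha\beta/2} \geq 1$. Moving an interval to the right by $\beta$ multiplies the increment of $\Psi$ over it by a factor between $\gamma^2$ and $\gamma^3$. Integration of (\ref{shift}) from $-\infty$ also gives $\Psi(z+y) \geq e^{\alpha y}\Psi(z)$.

{\bf Case 1: $a_m \leq 0$.} Let $d_j = \Psi(z_j) - \Psi(z_j-\beta) \geq 0$ and $G = \Psi(z_m-\beta) - \Psi(z_1-\beta)$. Since $z_{m+1} \leq z_m$ we have $0 < P \leq G - \sum_{j=1}^md_j$. Thus $G > 0$. Also $d_m \geq (\gamma^2-1)\Psi(z_m-\beta) \geq (\gamma^2-1)G$, and so
$$
\sum_{j=1}^{m-1}d_j \leq (2-\gamma^2)G \leq \gamma^{-2}G.
$$
Since $z_0 + \beta \leq z_1$ it follows that
$$
Q \leq \Psi(z_1) - \Psi(z_m) + \sum_{j=1}^{m-1}[\Psi(z_j+\beta) - \Psi(z_j)] \leq -\gamma^2G + \gamma^3\gamma^{-2}G \leq 0.
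$$

{\bf Case 2: $0 < a_m < \beta$.} Now the sequence $z_j$ is increasing. Let $p$ be the least index with $a_p < \beta$, so $2 \leq p \leq m$. Put
$$
f_j = |\Psi(z_{j+1}-\beta) - \Psi(z_j)|, \qquad A = \sum_{j=1}^{p-1}f_j, \qquad B = \sum_{j=p}^{m-1}f_j.
$$
Then $P = A - B - f_m > 0$. Discard the first term of $Q$, which is negative, and apply (\ref{shift}) to the others. This gives
$$
Q \leq -\gamma^2A + \gamma^3B \leq \gamma^2[(\gamma-1)B - f_m].
$$
It suffices to prove that $(\gamma-1)B \leq f_m$.

Suppose first that $a_m \leq \beta/2$. Then $f_m \geq \Psi(z_m) - \Psi(z_m-\beta/2) \geq (\gamma-1)\Psi(z_m-\beta/2)$. The required inequality follows because
$$
B < A \leq \sum_{j=1}^{p-1}[\Psi(z_{j+1}-\beta) - \Psi(z_j-\beta)] \leq \Psi(z_p-\beta) \leq \Psi(z_m-\beta/2).
$$

Suppose instead that $a_m > \beta/2$. For $p \leq j < m$ the interval $[z_{j+1}-\beta,\,z_j]$, moved to the right by $a_j > \beta/2$, lies inside $[z_{j+2}-\beta,\,z_{j+1}]$. Hence $f_{j+1} \geq \gamma f_j$, and $(\gamma-1)B \leq \sum_{j=p}^{m-1}(f_{j+1} - f_j) \leq f_m$.
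\end{proof}

\subsection{The limiting variational problem}

\begin{lemma}
\label{l4}
Let $g \in H^1$ be non-negative with $g(0) = g(1) = \rho \in [0,1)$. Let $Y$ be a Lipschitz function with $Y(0) = 0$, $Y(1) = 1$ and $0 \leq Y' \leq g(Y)$ almost everywhere. Then $\int_0^1(g')^2 \geq I(\rho)$, and equality implies $Y = Y_\rho$.
\end{lemma}

\begin{proof}
For $\delta > 0$ the substitution $\xi = Y(\sigma)$ gives $\int_0^1d\xi/(g+\delta) \leq 1$. Hence $\int_0^1d\xi/g \leq 1$.

Put $C = \omega/(\omega+\sin\omega)$ and define $g_\rho$ by $g_\rho(Y_\rho(\sigma)) = Y_\rho'(\sigma) = C(1+\cos\theta)$. Then $g_\rho(0) = g_\rho(1) = \rho$, and differentiation gives
$$
g_\rho' = -2\omega\tan(\theta/2), \qquad g_\rho'' = -4\omega^2C/g_\rho^2.
$$
The substitution $\xi = Y_\rho(\sigma)$ shows that $\int_0^1d\xi/g_\rho = 1$ and
$$
\int_0^1(g_\rho')^2\,d\xi = 4\omega^2C\int_0^1(1-\cos\theta)\,d\sigma = I(\rho).
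$$

Let $f = g - g_\rho \in H^1_0$. The product $g_\rho'f$ vanishes at both ends. This is clear if $\rho > 0$. If $\rho = 0$ it holds because $g_\rho' = O(\xi^{-1/3})$ and $f = O(\xi^{1/2})$ near $0$, and similarly near $1$. Integration by parts and the convexity of the reciprocal give
$$
\int_0^1g_\rho'f' = 4\omega^2C\int_0^1\frac{f}{g_\rho^2} \geq 4\omega^2C\int_0^1\Big(\frac1{g_\rho} - \frac1g\Big) \geq 0.
$$
Therefore $\int_0^1(g')^2 \geq I(\rho) + \int_0^1(f')^2$.

If $\int_0^1(g')^2 = I(\rho)$ then $g = g_\rho$. The first step of the proof, applied to subintervals, shows that $Y_\rho^{-1}(Y(\sigma)) = \int_0^{Y(\sigma)}d\xi/g_\rho$ has Lipschitz constant at most $1$. This function takes the values $0$ and $1$ at the endpoints, so it is the identity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ahpvz} A. Albrecht, P. Howlett, P. Pudney, X. Vu and P. Zhou, The two-train separation problem on non-level track---driving strategies that minimize total required tractive energy subject to prescribed section clearance times, {\em Transportation Research Part B} 111 (2018), 135--167.

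\bibitem{ahp} A. Albrecht, P. Howlett and P. Pudney, Optimal driving strategies for two successive trains on level track with safe separation, {\em IEEE Transactions on Intelligent Transportation Systems} 23 (2022), 280--295.

\bibitem{aupy} G. Aupy, A. Benoit, F. Dufoss\'e and Y. Robert, Reclaiming the energy of a schedule: models and algorithms, arXiv:1204.0939 (2012).

\bibitem{bic} P. J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, {\em Annals of Statistics} 9 (1981), 1301--1309.

\bibitem{bl} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, {\em Journal of Functional Analysis} 22 (1976), 366--389.

\bibitem{efr} B. Efron, Increasing properties of P\'olya frequency functions, {\em Annals of Mathematical Statistics} 36 (1965), 272--279.

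\bibitem{gill} D. C. Gill and C. J. Goodman, Computer-based optimisation techniques for mass transit railway signalling design, {\em IEE Proceedings B} 139 (1992), 261--275.

\bibitem{hkp} P. Howlett, M. Kapsis and P. Pudney, Optimal driving strategies for a fleet of trains subject to total energy consumption constraints on predetermined time intervals, arXiv:2602.16205 (2026).

\bibitem{hpa} P. Howlett, P. Pudney and A. Albrecht, Optimal driving strategies for a fleet of trains on level track with prescribed intermediate signal times and safe separation, {\em Transportation Science}, doi:10.1287/trsc.2022.1170; arXiv:2104.00135.

\bibitem{ke} B.-R. Ke, M.-C. Chen and C.-L. Lin, Block-layout design using MAX--MIN ant system for saving energy on mass rapid transit systems, {\em IEEE Transactions on Intelligent Transportation Systems} 10 (2009), 226--235.

\bibitem{psu} K. Pruhs, R. van Stee and P. Uthaisombut, Speed scaling of tasks with precedence constraints, {\em Theory of Computing Systems} 43 (2008), 67--80.

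\bibitem{vig} V. Vignali, F. Cuppi, C. Lantieri, N. Dimola, T. Galasso and L. Rapagn\`a, A methodology for the design of sections block length on ETCS L2 railway networks, {\em Journal of Rail Transport Planning \& Management} 13 (2020), 100160.

\end{thebibliography}

\end{document}
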